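# Herding Sequences for Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herding seeks a deterministic sequence whose running means approach a target at rate $1/t$. Harvey and Samadi asked for the best constant in this rate and connected the question to the Steinitz problem. We study it for an arbitrary norm. Let $\mathcal X$ lie in the unit ball of a Hilbert space, let $\mu$ lie in its closed convex hull, and let $\mathcal F$ be a class of linear tests with finite Gaussian width $w$. We prove that some infinite sequence from $\mathcal X$ has error $O(w/t)$ for every test and every $t$.

This follows from a rearrangement theorem. If $K\subset\mathbb R^d$ is a symmetric convex body of Gaussian measure at least $1/2$, then any $n$ vectors in the Euclidean unit ball that sum to zero can be ordered so that all partial sums lie in $O(1)\cdot K$. Banaszczyk's theorem of 2012 requires measure $1-1/(2n)$, and the recently proved Euclidean Steinitz bound is the case of a ball. For the maximum norm we obtain $O(\sqrt{\log 2d})$, independently of $n$. The Gaussian width is the optimal order for every weighted $\ell_q$-norm with fixed finite $q$. Our results are existential.

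**Keywords:** Herding, Steinitz problem, discrepancy theory, Gaussian width

## 1. Introduction

Herding (Welling (2009); Chen et al. (2010)) replaces random samples by a deterministic sequence chosen to match prescribed moments. In favorable cases its error decays like $1/t$ rather than $1/\sqrt t$. Harvey and Samadi (2014) pointed out that the substance of such a guarantee lies in its constant. For the uniform distribution on $n$ points of the Euclidean unit ball in $\mathbb R^d$, they gave a polynomial-time construction with error $O(\sqrt d\log^{2.5}(n)/t)$ in $\ell_2$ and $O(\log^{2.5}(n)/t)$ in $\ell_\infty$. They also proved that $\sqrt d$ is necessary in $\ell_2$, and observed that the Euclidean Steinitz conjecture would make it sufficient. That conjecture has now been proved (OpenAI (2026)).

The Euclidean norm adds up the squared errors of all $d$ moments. Often one cares instead about the worst single moment, about sparse combinations of moments, or about the spectrum of a matrix of moments. For such norms the Euclidean theorem can be very wasteful, and the bounds that exploit the norm deteriorate with $n$. This dependence matters even on a small support, because approximating a general distribution by a uniform one forces $n\to\infty$.

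We show that the constant is always bounded by a multiple of the expected norm of a standard Gaussian vector. The number of points, their probabilities and the length of the sequence play no role. In the language of discrepancy theory, the vector balancing bound of Banaszczyk (1998) holds for all partial sums of a rearrangement at once.

The proof places the points on a circle, first coarsely and then more and more precisely. The number of refinements is unbounded, so the main task is to design a potential function that loses nothing from one refinement to the next.

### 1.1. Outline

Section 2 states the results and the tools. Section 3 proves the upper bounds, and Section 4 gives a lower bound. Section 5 discusses limitations and open questions. Appendix A derives our rounding lemma from known results.

## 2. Formal Definitions and Main Results

Logarithms are natural, $g$ is a standard Gaussian vector, and $\mathbf 1_S$ is the indicator vector of a set $S$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Vectors indexed by a subset of $[n]=\{1,\dots,n\}$ are extended by zero.

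### 2.1. Sampling Problem

For a nonempty subset $\mathcal F$ of a real Hilbert space $H$, put
$$\|y\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle f,y\rangle|,\qquad w(\mathcal F)=\sup_{\mathcal F_0\subseteq\mathcal F\text{ finite}}\mathbb E\max_{f\in\mathcal F_0}|\langle f,g\rangle|,$$
where $g$ is standard Gaussian on the span of $\mathcal F_0$. Every norm on $\mathbb R^d$ has this form, and then $w(\mathcal F)=\mathbb E\|g\|$.

**Definition 1 (Sampling Problem)** *Given $\mathcal X\subset H$ and $\mu$ in its closed convex hull, find $x_1,x_2,\ldots\in\mathcal X$ whose error $\|\frac1t\sum_{i\le t}x_i-\mu\|_{\mathcal F}$ is at most $\alpha/t$ for all $t\ge1$.*

**Question 2** *How small can $\alpha$ be, in terms of $\mathcal F$ alone, when $\mathcal X$ lies in the unit ball?*

**Theorem 3** *There is an absolute constant $C$ with the following property. If $\mathcal X$ lies in the unit ball of $H$ and $w(\mathcal F)<\infty$, then for every $\mu$ in the closed convex hull of $\mathcal X$ the Sampling Problem has a solution with $\alpha\le C\,w(\mathcal F)$.*

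The set $\mathcal X$ may be infinite, and $\mu$ may be the mean of any distribution on it. Standard estimates of Gaussian widths give the following orders for $\alpha$.

| Error norm | Euclidean theorem and norm comparison | Theorem 3 |
|---|---|---|
| $\ell_\infty^d$ | $\sqrt d$ | $\sqrt{\log 2d}$ |
| $\ell_q^d$, $2\le q<\infty$ | $\sqrt d$ | $\sqrt q\,d^{1/q}$ |
| $\ell_2$-norm of the $k$ largest coordinates | $\sqrt d$ | $\sqrt{k\log(ed/k)}$ |
| operator norm, for $m\times m$ matrices in the Frobenius ball | $m$ | $\sqrt m$ |

Harvey and Samadi also wanted bounds that are insensitive to rescaling. The next form is invariant under every linear change of coordinates.

**Corollary 4** *Let $\mathcal X\subset\mathbb R^d$ be finite and let $\|\cdot\|$ be any norm. For a distribution $Q$ on $\mathcal X$, let $G_Q$ be the centered Gaussian with the same covariance. Every $\mu\in\operatorname{conv}\mathcal X$ admits a solution with $\alpha=O(\sqrt d)\cdot\max_Q\mathbb E\|G_Q\|$.*

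The expected error of $t$ independent samples from $Q$ is asymptotic to $\mathbb E\|G_Q\|/\sqrt t$. Thus, in every norm, the worst-case Monte Carlo rate can be multiplied by $O(\sqrt{d/t})$.

**Proposition 5** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ that is invariant under sign changes of the coordinates. Some instance with $d+1$ points in the Euclidean unit ball forces $\alpha\ge\frac12\|\mathbf 1\|$. For a weighted $\ell_q$-norm with $1\le q<\infty$, this is at least $\mathbb E\|g\|/(2\sqrt q)$.*

### 2.2. Discrepancy Theory

Theorem 3 follows from a statement about permutations.

**Theorem 6** *There is an absolute constant $C$ with the following property. Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$, and let $x_1,\dots,x_n$ satisfy $\|x_i\|_2\le1$ and $\sum_ix_i=0$. Then some permutation $\pi$ satisfies*
$$\max_{t\le n}\Big\|\sum_{i\le t}x_{\pi(i)}\Big\|\le C\,\mathbb E\|g\|.$$

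If a symmetric convex body $K$ has Gaussian measure at least $1/2$, then its norm has $\mathbb E\|g\|_K=O(1)$. In the notation of Harvey and Samadi, Theorem 6 therefore says that $\mathbf{st}(K,B_2;n)=O(1)$ for all such $K$ and all $n$.

Two earlier results are closest.

- Banaszczyk (2012) obtained this conclusion for bodies of measure at least $1-1/(2n)$. For a norm, that gives $O(\mathbb E\|g\|+\sqrt{\log n}\,\max_{\|y\|_2\le1}\|y\|)$.
- OpenAI (2026) removed the dependence on $n$ for the Euclidean norm.

Both also treat signed sums in a prescribed order, which we do not. Dutta et al. (2026) give an efficient Euclidean algorithm whose bound depends on $n$. The classical bound of Grinberg and Sevastyanov (1980) is $d\max_i\|x_i\|$ in any norm.

We use two tools. The first is a form of the majorizing measure theorem.

**Theorem 7 (Talagrand (1987, 2014))** *For every seminorm on $\mathbb R^d$ there are vectors $t_1,t_2,\dots$ with $\|t_j\|_2\le O(\mathbb E\|g\|)/\sqrt{\log(j+1)}$ such that $\|y\|\le\sup_j|\langle t_j,y\rangle|$ for all $y$.*

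Call a set *admissible* if it is closed, convex, symmetric about the origin, and has Gaussian measure at least $1/2$. By Anderson's inequality, the preimage of an admissible set under a linear contraction is admissible.

**Lemma 8 (Rounding Lemma)** *Let $\Omega$ be a finite set of options, partitioned into groups, and let $q\in[0,1]^\Omega$ sum to $1$ on each group. Let $M_o$, $o\in\Omega$, be symmetric matrices with $\|M_o\|_F\le1$ and $\|\sum_oM_o^2\|_{\rm op}\le1$. Let $K_1,\dots,K_m\subseteq\mathbb R^\Omega$ be admissible, with at most $\Delta\ge1$ of them depending on any one coordinate.*

*Then one can choose one option from each group so that the indicator $\chi$ of the choice, and $\xi=\chi-q$, satisfy*
$$\Big\|\sum_o\xi_oM_o\Big\|_{\rm op}=O(\sqrt\Delta),\qquad \xi\in O(\sqrt\Delta)\cdot K_a\quad\text{for all }a.$$

This lemma combines the signing method of Guo et al. (2026), in the form given by OpenAI (2026), with a matrix estimate of Akbas and Sra (2026).

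## 3. Main Result

By Theorem 7, it suffices to prove the following. Write $\lambda_j=\log(|j|+1)$.

**Theorem 9** *Let $x_1,\dots,x_n$ be as in Theorem 6, and let $u_1,\dots,u_N$ satisfy $\|u_j\|_2^2\le\lambda_j$. Some permutation $\pi$ satisfies $|\langle u_j,\sum_{i\le t}x_{\pi(i)}\rangle|=O(\lambda_j)$ for all $j$ and $t$.*

**Proof sketch.** Call the indices $i$ *items*. We start with every item spread uniformly around a circle, so all fractional partial sums vanish. Each step concentrates each item on a shorter arc. In directions where the vectors have large total variance, every arc contains enough items to cancel the rounding error exactly. We color the items red and blue so that each color can cancel the errors of the other.

As the arcs shrink, we give up exact cancellation one spectral band at a time. Just before giving up a band, we use it to move against the gradient of an exponential potential. This pays for later first-order errors, and the orthogonality of the bands makes the second-order errors summable.

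A few dominant items may stay near one point through many steps, and their effect does not decay. We maximize the potential over their fractional values. A concavity term makes this maximum behave like a single potential.

### 3.1. Refining a schedule

Put $\rho=10^9$ and $\delta_k=\rho^{-k}$. Two parameters $\Lambda\ge1$ and $\varepsilon\in(0,1]$ will be fixed later. In this subsection, implied constants do not depend on them.

**Bands.** Let $A$ have columns $x_i$, and put $\Gamma=AA^{\mathsf T}$. For $l\ge1$, let $P_l$ be the spectral projection of $\Gamma$ for the interval $[\rho^l/\varepsilon,\rho^{l+1}/\varepsilon)$. Let $P_0$ be the projection for $[0,\rho/\varepsilon)$. Symbols such as $P_{\ge l}$ denote sums of these projections. For $l\ge1$ define
$$x_i^l=\Gamma^{-1/2}P_{\ge l}x_i,\qquad\text{so that}\qquad\sum_ix_i^l(x_i^l)^{\mathsf T}=P_{\ge l},\quad\|x_i^l\|_2^2\le\varepsilon\rho^{-l}.$$
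For $y\in\mathbb R^n$ define a block-diagonal matrix and a seminorm by
$$\mathbf B_k(y)=\bigoplus_{l\ge\max(k,1)}2^{l-k}\rho^k\sum_iy_i\,x_i^l(x_i^l)^{\mathsf T},\qquad|y|_k=\|\mathbf B_k(y)\|_{\rm op}.$$
Directly from the definition,
$$|y/\rho|_k\le\tfrac12|y|_{k-1}.\tag{1}$$
At step $k\ge1$ we write $v_i=\rho^{k/2}x_i^k$, let $V$ have columns $v_i$, and put $\Gamma_k=\delta_k\Gamma P_k$. Then
$$\|v_i\|_2^2\le\varepsilon,\qquad P_kx_i=\Gamma_k^{1/2}v_i,\qquad\|\Gamma_k\|_{\rm op}\le\rho/\varepsilon.$$

**Schedules.** Let $G_0=\mathbb Z$. The points of $G_k$ are its *knots*, and the intervals between consecutive knots are its *cells*. To obtain $G_k$, cut each cell of $G_{k-1}$ into $\rho$ equal intervals and take their midpoints.

A *level-$k$ schedule* gives each item a position $\theta_i\in\mathbb R$ and a continuous nondecreasing *profile* $f_i$. The profile is linear on the cells of $G_k$, equals $0$ left of $\theta_i-\delta_k$, and equals $1$ right of $\theta_i+\delta_k$. At level $0$, every item has $\theta_i=1/2$ and $f_i(s)=s$ on $[0,1]$. At higher levels a red position is a knot. A blue position is the midpoint of a cell, and its profile rises from $0$ to $1$ across that cell.

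Repeating each item with period $1$ gives the cumulative counts
$$z_i(s)=\sum_{m\ge0}f_i(s-m)-\sum_{m<0}\big(1-f_i(s-m)\big).$$
Since $z(s+1)=z(s)+\mathbf 1$ and $A\mathbf 1=0$, the error $Az(s)$ is periodic. We identify knots, and cells, that differ by an integer. At level $0$ we have $z(s)=s\mathbf 1$ and $Az(s)=0$.

A level-$k$ schedule is *good* if:

1. $P_{>k}Az(s)=0$ for all $s$.
2. For each cell and each color, the vector $y$ of increments of $z$ across that cell, restricted to that color, satisfies $|y-\delta_k\mathbf 1/2|_k\le1/4$.

Let $S_k(\kappa)$ be the set of items whose level-$k$ position is within $5\delta_k$ of $\kappa$, modulo $1$. If $\kappa\in G_k$ lies in the cell $[\kappa^-,\kappa^+]$ of $G_{k-1}$, put
$$\bar S(\kappa)=S_{k-1}(\kappa^-)\cap S_{k-1}(\kappa^+).$$
This set contains every item whose old position is within $4\delta_{k-1}$ of $\kappa$.

**Lemma 10** *There are absolute constants $C_1\ge1\ge c_1>0$ such that the following holds when $\varepsilon\le c_1/\Lambda^2$. The items can be colored so that the level-$0$ schedule is good.*

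*Moreover, let $z$ be a good level-$(k-1)$ schedule. For each knot $\kappa$ of $G_k$, prescribe an admissible set $K_\kappa\subseteq\mathbb R^{\bar S(\kappa)}$ and a vector $b_\kappa\in\operatorname{range}P_k$ with $\|b_\kappa\|_2\le1$. Then there is a good level-$k$ schedule $z'$ such that, at every $\kappa$, we have $S_k(\kappa)\subseteq\bar S(\kappa)$ and:*

*(a) $z'(\kappa)-z(\kappa)=\nu+\sigma$, where $\nu\in C_1K_\kappa$, the vector $\sigma$ is supported on $S_k(\kappa)$, $\|\sigma\|_2\le16\Lambda\|b_\kappa\|_2$, and $\|\sigma\|_\infty\le1$.*

*(b) $P_kAz'(\kappa)=8\Lambda\,\Gamma_k^{1/2}b_\kappa$.*

*(c) $\mathbf 1_{S_k(\kappa)}\le(22/\rho)\mathbf 1+\tau$ entrywise, for some $\tau\in C_1K_\kappa$.*

*(d) $\sum_{i\in S_k(\kappa)}v_iv_i^{\mathsf T}\preceq16I$.*

**Proof** We first record two estimates, and then round the two colors in turn.

**Thin sets.** Call $J\subseteq[n]$ *thin* if $\rho^k\sum_{i\in J}x_i^l(x_i^l)^{\mathsf T}\preceq O(1)I$ for all $l\ge\max(k,1)$. If a linear map $T:\mathbb R^\Omega\to\mathbb R^J$ has norm $O(1)$ and $J$ is thin, then
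$$\|\mathbf B_k(T\xi)\|_F^2=O(\varepsilon)\|\xi\|_2^2,\qquad\Big\|\sum_o\mathbf B_k(Te_o)^2\Big\|_{\rm op}=O(\varepsilon).\tag{2}$$
Indeed, the Gram matrix of $(\rho^{k/2}x_i^l)_{i\in J}$ has norm $O(1)$ and diagonal at most $\varepsilon\rho^{k-l}$. By Schur's inequality its entrywise square has norm $O(\varepsilon\rho^{k-l})$. Multiplying by $4^{l-k}$ and summing over $l$ gives the first bound. For the second, use $\sum_o\mathbf B_k(Te_o)^2\preceq\|T\|_{\rm op}^2\sum_{i\in J}\mathbf B_k(e_i)^2$. Block $l$ of the last sum has norm $O(4^{l-k}\varepsilon\rho^{k-l})$.

For $k=0$ the set $[n]$ is thin. Lemma 8, with two equally weighted options per item, gives a coloring with $|\mathbf 1_{\rm red}-\mathbf 1/2|_0=O(\sqrt\varepsilon)$. So level $0$ is good.

Now let $k\ge1$. Each item of $\bar S(\kappa)$ has increment at least $1/2$ on one of $O(1)$ old cells. By condition 2, $\bar S(\kappa)$ is thin.

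**Reserves.** Call $J\subseteq\bar S(\kappa)$ a *reserve* if $H_J=\sum_{i\in J}v_iv_i^{\mathsf T}\succeq P_{\ge k}/4$. For $y\in\operatorname{range}P_{\ge k}$, put $\Pi_Jy=(\langle v_i,H_J^{-1}y\rangle)_{i\in J}$. Then
$$V\Pi_Jy=y,\qquad\|\Pi_Jy\|_2\le2\|y\|_2,\qquad\|\Pi_Jy\|_\infty\le4\sqrt\varepsilon\,\|y\|_2.\tag{3}$$

**Rounding the red items.** We specify the new profiles on $G_k$ and interpolate linearly at the end. The options of a red item $i$ are the knots $\kappa'$ for which
$$q_{i\kappa'}=f_i(\kappa'+\delta_k/2)-f_i(\kappa'-\delta_k/2)$$
is positive. There are at most $2\rho$ options, each of weight at most $1/\rho$. Choosing $\kappa'$ makes the profile $0$ before $\kappa'$, $1/2$ at $\kappa'$, and $1$ after it. The $q$-average of these profiles equals $f_i$ on $G_k$.

The change in $z(\kappa)$ is therefore $T_\kappa\xi$, for a linear map $T_\kappa$ into $\mathbb R^{\bar S(\kappa)}$. It sends each option of an item $i\in\bar S(\kappa)$ to a multiple of $e_i$ of length at most $1$, and all other options to zero. Thus $\|T_\kappa\|_{\rm op}=O(1)$.

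Let $J$ be the set of blue items in the old cell containing $\kappa$. It is a reserve by condition 2. Add
$$c_\kappa=-\Pi_JVT_\kappa\xi$$
to the values of these items at $\kappa$. This restores $Vz(\kappa)=0$.

Apply Lemma 8 with three matrix blocks for each $\kappa$, all linear in $\xi$:

- $\mathbf B_k$ applied to the indicator of the items choosing $\kappa$, minus its $q$-mean;
- $\mathbf B_k(c_\kappa)$;
- $\operatorname{diag}(c_\kappa)$.

In each block, the coefficient matrices have Frobenius norm $O(\sqrt\varepsilon)$ and the sum of their squares has norm $O(\varepsilon)$. For the first two this is (2). For the third, (3) shows that every row and column of the map $\xi\mapsto c_\kappa$ has length $O(\sqrt\varepsilon)$. An option affects only $O(1)$ knots, so the same bounds hold for the direct sum of all blocks.

In the same application, include the preimages of $K_\kappa$ under two linear maps, scaled to be contractions. The first is $\xi\mapsto T_\kappa\xi+c_\kappa$. The second sends $\xi$ to the indicator of the items choosing a position within $5\delta_k$ of $\kappa$, minus its $q$-mean. Both have norm $O(1)$ and involve only items of $\bar S(\kappa)$, so $\Delta=O(1)$.

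We obtain a choice for which all blocks have norm $O(\sqrt\varepsilon)$ and both images lie in $O(1)K_\kappa$. For small $c_1$ we have $\|c_\kappa\|_\infty\le1/(2\rho)$. The uncorrected values of a blue item inside its old cell are $(m+\frac12)/\rho$ for $0\le m<\rho$. Hence the corrected values remain nondecreasing and in $[0,1]$.

Let $J_\kappa$ be the set of red items now at $\kappa$. The $q$-mean of its indicator is $1/\rho$ times an old increment vector. By (1),
$$|\mathbf 1_{J_\kappa}-\delta_k\mathbf 1/2|_k\le\tfrac18+O(\sqrt\varepsilon)\le\tfrac14.\tag{4}$$
In particular, $J_\kappa$ is a reserve.

**Rounding the blue items.** The options of a blue item are the at most $\rho+1$ new cells that meet its old cell. Their weights are the increments of its corrected profile, so each is at most $2/\rho$. The average of the resulting profiles again equals the current profile on $G_k$.

Repeat the preceding argument with $J_\kappa$ as the reserve, using the cell $[\kappa,\kappa+\delta_k]$ in the first block. The mean indicator for this cell is $1/\rho$ times an average of two old blue increment vectors, plus $c_{\kappa+\delta_k}-c_\kappa$. Hence (4) also holds for the blue items in each new cell.

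**Shifting.** Finally, add $\sigma=\Pi_{J_\kappa}(8\Lambda b_\kappa)$ to the red values at $\kappa$. By (2) and (3), both $|\sigma|_k$ and $\|\sigma\|_\infty$ are $O(\Lambda\sqrt\varepsilon)$, and $\|\sigma\|_2\le16\Lambda\|b_\kappa\|_2$. For small $c_1$ the red values stay in $[0,1]$.

The red increment vector of a new cell is the average of two indicators satisfying (4), up to an error $O(\Lambda\sqrt\varepsilon)$ in $|\cdot|_k$. This proves condition 2. Also $Vz'(\kappa)=8\Lambda b_\kappa$, which gives (b) and condition 1.

No position moves by more than $\delta_{k-1}$, so $S_k(\kappa)\subseteq\bar S(\kappa)$. Adding the contributions of the two colors gives (a). There are $11$ red and $10$ blue positions within $5\delta_k$ of $\kappa$, so the bounds on the weights give (c). By (4), each position contributes at most $\frac34I$ to the sum in (d). ∎

### 3.2. A potential that does not increase

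Fix the absolute constants
$$B=\lceil10^{14}C_1^2\rceil,\quad\Lambda=42\rho B,\quad\varepsilon=c_1/\Lambda^2,\quad D=10^{11}C_1^2\Lambda,\quad R=\Lambda D,\quad M=10^3R\rho/\varepsilon.$$
One more constant $M'$ is chosen below. Put $u_{-j}=-u_j$, and let $j$ range over $\pm1,\dots,\pm N$.

At a level $k\ge1$, each item is either *bound* or *free*. Each pair $(i,j)$ has an affine *padding* $\varphi_{ij}$, nonnegative on $[0,1]$, and a *slope*
$$r_{ij}=\langle P_{\le k}u_j,x_i\rangle+\varphi_{ij}(1)-\varphi_{ij}(0).$$
If $i$ is free, the pair also has a number $\beta_{ij}\ge0$. Its *credit* is
$$\psi_{ij}(\zeta)=\begin{cases}8Rr_{ij}^2&i\text{ bound},\\ \beta_{ij}\big(3R+D\zeta(1-\zeta)\big)&i\text{ free}.\end{cases}$$

For $s$ near $\theta_i$ modulo $1$, let $\zeta_i(s)=f_i(s-m)$, where $m$ is the integer nearest to $s-\theta_i$. Then $z_i(s)=m+\zeta_i(s)$. A *state* at a knot $\kappa$ is a vector $\zeta\in[0,1]^{S_k(\kappa)}$ with $\zeta_i=\zeta_i(\kappa)$ for every bound item. Define
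$$E(\kappa,\zeta)=Az(\kappa)+\sum_{i\in S_k(\kappa)}(\zeta_i-\zeta_i(\kappa))x_i,$$
$$X_j(\kappa,\zeta)=-M'\lambda_j+M\|P_{>k}u_j\|_2^2+\langle P_{\le k}u_j,E(\kappa,\zeta)\rangle+\sum_{i\in S_k(\kappa)}(\varphi_{ij}+\psi_{ij})(\zeta_i).\tag{5}$$

**Lemma 11** *For a suitable absolute $M'$, there are good schedules at all levels $k\ge1$, with data as above, satisfying the following.*

*(I1) Bound items have $|r_{ij}|\le1/D$. Free items have $r_{ij}^2\le2\beta_{ij}\le2/D^2$.*

*(I2) Every $S_k(\kappa)$ contains at most $\Lambda$ free items.*

*(I3) For every knot $\kappa$, every state $\zeta$, and every $a$ supported on the bound items of $S_k(\kappa)$ with $\|a\|_2\le1$,*
$$\sum_j\exp\Big(X_j(\kappa,\zeta)+\Lambda\sum_ir_{ij}a_i\Big)\le1.$$

*Moreover, all items are free for large $k$.*

**Proof** We use induction on $k$.

**Resets.** To *reset* a pair, add $|r_{ij}|-r_{ij}\zeta$ to its padding, which makes its slope zero. If the item is free, also set $\beta_{ij}=0$. At the end of each step we reset all bound pairs with $|r_{ij}|>1/D$ and all free pairs with $\beta_{ij}>1/D^2$.

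A reset never increases an exponent in (I3). For a bound pair the change is at most $(2+\Lambda)|r_{ij}|-8Rr_{ij}^2\le0$. For a free pair with $r_{ij}^2\le2\beta_{ij}$ it is at most $2|r_{ij}|-3R\beta_{ij}\le0$. So we may verify (I3) before resetting.

**Level 1.** Apply Lemma 10 with $b_\kappa=0$ and
$$K_\kappa=\{y:\ |\langle P_0u_j,Ay\rangle|\le3\lambda_j\sqrt{\rho/\varepsilon}\ \text{ for all }j\}.$$
The variance of $\langle P_0u_j,Ag\rangle$ is at most $\lambda_j\rho/\varepsilon$, so a union bound shows that this set is admissible. At each knot, $P_1Az(\kappa)=0$ and $|\langle P_0u_j,Az(\kappa)\rangle|=O(\lambda_j)$.

Make every item bound, with zero padding. Then $\sum_ir_{ij}^2\le\lambda_j\rho^2/\varepsilon$. For a large absolute $M'$, every exponent in (I3) is at most $-3\lambda_j$, and $\sum_je^{-3\lambda_j}<1$.

**Interpolating.** Let $k\ge2$ and fix a knot $\kappa$ of $G_k$. Write $S=\bar S(\kappa)$, let $I$ be its set of bound items, and put $r_j=(r_{ij})_{i\in I}$. Unprimed data refer to level $k-1$.

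Define $\bar X_j(\zeta)$ by (5) with the level-$(k-1)$ data, at time $\kappa$, using $S$ as the set of nearby items. The old schedule is linear on $[\kappa^-,\kappa^+]$. Paddings are affine, credits of bound items are constant, and all omitted terms are nonnegative. Hence $\bar X_j$ is at most a convex combination of exponents at $\kappa^-$ and $\kappa^+$, with the same values on the free items of $S$. By convexity of the exponential,
$$\sum_j\exp\big(\bar X_j(\zeta)+\Lambda\langle r_j,a\rangle\big)\le1\qquad\text{for all states }\zeta\text{ and all }\|a\|_2\le1.\tag{6}$$

**Maximizing over the free items.** Let $\zeta^*$ maximize $\sum_je^{\bar X_j(\zeta)}$ over states, and put $\omega_j=e^{\bar X_j(\zeta^*)}$.

Each function $e^{2\bar X_j}$ is concave in the free coordinates. Indeed, along a direction $y$, conditions (I1) and (I2) give
$$(\bar X_j')^2\le\Lambda\sum_i(|r_{ij}|+D\beta_{ij})^2y_i^2\le6\Lambda\sum_i\beta_{ij}y_i^2,\qquad\bar X_j''=-2D\sum_i\beta_{ij}y_i^2.$$
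Since $D\ge6\Lambda$, we have $4(\bar X_j')^2+2\bar X_j''\le0$. Concavity and first-order optimality now give, for every state $\zeta$,
$$\sum_j\frac{e^{2\bar X_j(\zeta)}}{\omega_j}\le\sum_j\omega_j+2\Big\langle\sum_j\omega_j\nabla\bar X_j(\zeta^*),\zeta-\zeta^*\Big\rangle\le\sum_j\omega_j.$$
By the arithmetic-geometric mean inequality, arbitrary real numbers $Y_j$ satisfy
$$\sum_je^{\bar X_j(\zeta)+Y_j}\le\frac12\sum_j\omega_j+\frac12\sum_j\omega_je^{2Y_j}.\tag{7}$$

**Choosing the step.** Put
$$s_j=\|P_ku_j\|_2,\qquad\hat u_j=\Gamma_k^{1/2}u_j,\qquad m_j=3R\|r_j\|_2^2+\tfrac M2s_j^2.$$
Call $j$ *small* if $m_j\le2$ and *large* otherwise. Let $W_s$ and $W_\ell$ be the sums of $\omega_j$ over small and large indices. For $i\in I$, define
$$p_i=\sum_{j\text{ small}}\omega_jr_{ij},\qquad h_i=\sum_{j\text{ small}}\omega_jr_{ij}^2,\qquad\text{and put}\qquad Z=\sum_{j\text{ small}}\omega_jm_j.$$
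Apply (6) at $\zeta^*$, first with $a=0$ and then with $a$ in the direction of $p$. Using $e^x\ge1+x$ in the second case gives
$$W_s+W_\ell\le1,\qquad W_s+\Lambda\|p\|_2\le1.\tag{8}$$

Mark the $B$ items of $I$ with largest $|p_i|$ and the $B$ with largest $h_i$. If $|I|<B$, mark all of $I$. Do this at every knot. All marked items will become free, so eventually no bound item remains.

Let $I_0$ be the set of items of $I$ marked at any knot, and let $I_1=I\setminus I_0$. At most $20\rho+1$ knots can mark an item of $S$, so $|I_0|\le\Lambda$. Let $F$ consist of $I_0$ and the old free items of $S$. Then $|F|\le2\Lambda$.

Let $b_\kappa$ be the unit vector opposite to $\sum_{j\text{ small}}\omega_j\hat u_j$, or zero if that sum vanishes. Define $K_\kappa\subseteq\mathbb R^S$ by six constraints. Four are the slabs $|\langle f,y\rangle|\le2\|f\|_2$ for
$$f=p,\qquad f=(p_i^2)_{i\in I_1},\qquad f=(h_i)_{i\in I_1},\qquad f=\mathbf 1_F.$$
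The other two require the even convex function
$$y\mapsto\sum_j\omega_je^{-2m_j}\big(\cosh(6\langle f_j,y\rangle)-1\big)\tag{9}$$
to be at most ten times its Gaussian mean, once for $f_j=C_1r_j$ and once for $f_j=16RC_1(r_{ij}^2)_{i\in I_1}$. The total Gaussian failure probability is at most $4(0.05)+2(0.1)<1/2$, so $K_\kappa$ is admissible.

Apply Lemma 10 with these choices at all knots, and write $S'=S_k(\kappa)$. Keep the paddings, so each slope increases by $\langle P_ku_j,x_i\rangle$. For an old free item, add $s_j^2$ to $\beta_{ij}$. For a marked item, set $\beta_{ij}=r_{ij}^2+s_j^2$, using its old slope.

Every free pair thus has slope $r_0+\langle Pu_j,x_i\rangle$ and $\beta_{ij}=r_0^2+\|Pu_j\|_2^2$, for some real $r_0$ and some sum $P$ of distinct $P_l$. Hence $r_{ij}^2\le2\beta_{ij}$, and the resets restore (I1).

**Consequences of the slabs.** Removing the $B$ largest entries of a nonnegative vector $f$ leaves a vector of length at most $\|f\|_1/\sqrt B$. Also $\|h\|_1\le Z/(3R)$. Lemma 10(c) and the slabs therefore give
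$$|F\cap S'|\le44\Lambda/\rho+2C_1\sqrt{2\Lambda}\le\Lambda,$$
which is (I2), and
$$\sum_{i\in I_1\cap S'}p_i^2\le10^{-6}\|p\|_2^2,\qquad16R\sum_{i\in I_1}h_i\tau_i\le\frac Z{100},\qquad\langle p,\nu\rangle\le2C_1\|p\|_2.\tag{10}$$

**The change in an exponent.** Fix a new state $\zeta'$ and a vector $a$ as in (I3). Extend $\zeta'$ to $S$ by the new profile values. Let $\eta$ be $\zeta'$ minus the new profile values. It is supported on $F\cap S'$ and has entries in $[-1,1]$. Let $\zeta$ be the old state that agrees with $\zeta'$ on the old free items. On $I$ we have $\zeta'-\zeta=\nu+\sigma+\eta$.

Adding the paddings of $S\setminus S'$ only increases the new exponent. After this addition, the old bands and the paddings together change by $\langle r_j,\nu+\sigma+\eta\rangle$. By Lemma 10(b), the new band and the term involving $a$ contribute
$$\Lambda\langle r_j,a\rangle+\langle\hat u_j,\,8\Lambda b_\kappa+V(\eta+\Lambda a)\rangle.$$

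Next consider the credits. The old bound credits total $8R\|r_j\|_2^2$. The new credit of an item of $I_0$ is at most $4R(r_{ij}^2+s_j^2)$. That of an item of $I_1\cap S'$ is at most $16R(r_{ij}^2+\langle\hat u_j,v_i\rangle^2)$. Each old free credit grows by at most $4Rs_j^2$. By Lemma 10(c) and (d), the total change is at most
$$-3R\|r_j\|_2^2+16R\sum_{i\in I_1}r_{ij}^2\tau_i+(8R\Lambda+256R\rho/\varepsilon)s_j^2.$$
The coefficient of $s_j^2$ is at most $M/2$, while the second term of (5) falls by $Ms_j^2$.

The new exponent is therefore at most $\bar X_j(\zeta)+L_j-m_j$, where $L_j=L_j^1+L_j^2+L_j^3$ and
$$L_j^1=\langle r_j,\nu\rangle,\qquad L_j^2=16R\sum_{i\in I_1}r_{ij}^2\tau_i,$$
$$L_j^3=\langle r_j,\sigma+\eta+\Lambda a\rangle+\langle\hat u_j,\,8\Lambda b_\kappa+V(\eta+\Lambda a)\rangle.$$

**First-order terms.** By Lemma 10(d), $\|V(\eta+\Lambda a)\|_2\le4(\sqrt\Lambda+\Lambda)\le8\Lambda$. By the choice of $b_\kappa$, the last term of $L_j^3$ has a nonpositive $\omega$-weighted sum over small $j$.

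The vector $\sigma+\eta+\Lambda a$ is supported on $S'$. It has length at most $17\Lambda$ on $I_1$ and at most $2\sqrt\Lambda$ on $I_0$. Thus (10) gives
$$\sum_{j\text{ small}}\omega_jL_j\le\big(2C_1+0.017\Lambda+2\sqrt\Lambda\big)\|p\|_2+\frac Z{100}\le\frac\Lambda4\|p\|_2+\frac Z{100}.\tag{11}$$

**Second-order terms.** By (I1), both choices of $f_j$ in (9) have length at most $16C_1\Lambda\|r_j\|_2\le10^{-4}\sqrt{m_j}$. Our constants also give
$$|L_j^3|\le18\Lambda\|r_j\|_2+16\Lambda\sqrt{\rho/\varepsilon}\,s_j\le10^{-4}\sqrt{m_j}.$$
Put $\vartheta=18\cdot10^{-8}$. Both $\mathbb E\cosh(6\langle f_j,g\rangle)$ and $\cosh(6L_j^3)$ are at most $e^{\vartheta m_j}$. For $m\ge0$ we have $e^{-2m}(e^{\vartheta m}-1)\le\vartheta\min(m,1)$.

By convexity, $\cosh(2L_j)$ is at most the average of the three numbers $\cosh(6L_j^1),\cosh(6L_j^2),\cosh(6L_j^3)$. Using (9) at $\nu/C_1$ and at $\tau/C_1$ yields
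$$\sum_j\omega_je^{-2m_j}(\cosh2L_j-1)\le7\vartheta(Z+W_\ell).\tag{12}$$

**Conclusion.** For every real $L$ and $m\ge0$,
$$e^{2L-2m}\le164\,e^{-2m}(\cosh2L-1)+\begin{cases}1+2L-m/5&m\le2,\\0.04&m>2.\end{cases}$$
For $m>2$, use $e^{2L}\le2\cosh2L$. For $m\le2$, put $t=1-e^{-2m}\ge2m/5$. The left side is at most $1+2L-t(1+2L)+(e^{2L}-1-2L)$. Now use $-2tL\le t/2+2L^2$, together with
$$2L^2+(e^{2L}-1-2L)\le3(\cosh2L-1),\qquad 3\le164e^{-2m}.$$

Combining this inequality with (11) and (12) gives
$$\sum_j\omega_je^{2L_j-2m_j}\le W_s+\tfrac12\Lambda\|p\|_2+\tfrac12W_\ell.$$
By (7) and (8), the new sum in (I3) is at most
$$\tfrac34(W_s+W_\ell)+\tfrac14\big(W_s+\Lambda\|p\|_2\big)\le1.$$
This completes the induction. ∎

### 3.3. Proofs of the upper bounds

**Proof** (of Theorem 9). Take $k$ so large that $P_{>k}=0$ and all items are free. Paddings and credits are nonnegative, so (I3) implies
$$|\langle u_j,E(\kappa,\zeta)\rangle|\le M'\lambda_j\qquad\text{for all }\kappa\text{ and all }\zeta\in[0,1]^{S_k(\kappa)}.$$
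Order the items by the fractional parts of their positions, breaking ties arbitrarily. For $0\le t\le n$, let $y^t$ be the indicator of the first $t$ items minus $(\lfloor\theta_i\rfloor)_i$.

Choose $s\in[0,1]$ weakly separating the first $t$ fractional parts from the rest, and let $\kappa$ be a nearest knot. Outside $S_k(\kappa)$, the vector $y^t$ agrees with $z(\kappa)$. On $S_k(\kappa)$, it is obtained by replacing each $\zeta_i(\kappa)$ by $0$ or $1$. Hence $Ay^t=E(\kappa,\zeta)$ for a state $\zeta$. The $t$-th partial sum is $Ay^t-Ay^0$, so the theorem holds with constant $2M'$. ∎

**Proof** (of Theorem 6). Assume $w=\mathbb E\|g\|>0$. Take $t_j$ from Theorem 7, let $C_2$ be its implied constant, and put $u_j=\lambda_jt_j/(C_2w)$. Theorem 9 gives a permutation for each $N$. One permutation occurs for infinitely many $N$. Its partial sums $y$ satisfy $|\langle t_j,y\rangle|=O(w)$ for all $j$. ∎

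**Proof** (of Theorem 3). Assume $w=w(\mathcal F)>0$. Every $f\in\mathcal F$ has length at most $2w$. Given $T$, choose a finite multiset from $\mathcal X$ whose mean $\mu'$ is within $1/T$ of $\mu$ in $H$.

Apply Theorem 6 to the vectors $(x-\mu')/2$ in their span. By Jensen's inequality, the Gaussian mean of $\|\cdot\|_{\mathcal F}$ on that span is at most $w$. Repeating the resulting order periodically gives $x_1^T,\dots,x_T^T\in\mathcal X$ with $\|\sum_{i\le t}(x_i^T-\mu)\|_{\mathcal F}=O(w)$ for all $t\le T$.

By Sudakov's inequality, $\mathcal F$ is totally bounded in $H$. Hence $\mathcal X$ is totally bounded in $\|\cdot\|_{\mathcal F}$. Pass to a subsequence of $T$ along which $(x_i^T)_T$ is Cauchy in this seminorm for every $i$. Choose $x_i\in\mathcal X$ within $2^{-i}w$ of all sufficiently late terms. Every partial sum of $x_i-\mu$ then has seminorm $O(w)$. ∎

**Proof** (of Corollary 4). Passing to the affine hull, assume that $\mathcal X$ has full dimension. Choose $Q$ to maximize the determinant of its covariance $\Sigma$, and let $m$ be its mean. Differentiating $\log\det\Sigma$ toward the point mass at $x$ gives $(x-m)^{\mathsf T}\Sigma^{-1}(x-m)\le d$, the classical optimality condition of Kiefer and Wolfowitz (1960). Apply Theorem 3 to $(d\Sigma)^{-1/2}(\mathcal X-m)$ with the norm $y\mapsto\|(d\Sigma)^{1/2}y\|$. Its Gaussian mean is $\sqrt d\,\mathbb E\|G_Q\|$. ∎

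## 4. Lower Bound for the Sampling Problem

The example is a variant of Theorem 11 of Harvey and Samadi (2014).

**Proof** (of Proposition 5). Let $\mathcal X=\{e_1,\dots,e_d,-\mathbf 1/(2d)\}$ and $\mu=0$. A sequence that uses the last point fewer than $d$ times has unbounded partial sums. Otherwise, just after its $d$-th use, every coordinate of the partial sum lies in $\mathbb Z+\frac12$. A sign-invariant norm is monotone in the absolute values of the coordinates, so this sum has norm at least $\frac12\|\mathbf 1\|$.

For a weighted $\ell_q$-norm, $\mathbb E\|g\|\le(\mathbb E|g_1|^q)^{1/q}\|\mathbf 1\|\le\sqrt q\,\|\mathbf 1\|$. ∎

## 5. Conclusions

### 5.1. Remarks

Unlike the construction of Harvey and Samadi, ours is not known to run in polynomial time, because Lemma 8 rests on an existence theorem. The constants are very large. We make no claim about the greedy Herding algorithm itself.

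The proof of Corollary 4 applies equally to Theorem 6. It shows that a $d$-dimensional normed space with Gaussian type-2 constant $T_2$ has Steinitz constant $O(T_2\sqrt d)$.

Several ingredients have precedents. Exact fractional cancellation underlies Grinberg and Sevastyanov (1980). Spectral scales and linear corrections appear in OpenAI (2026), from which we use a signing criterion and a standard Brownian lemma, but not the main theorem. Condition 2 of a good schedule is a partition statement of Kadison–Singer type (Marcus et al. (2015)). Exponential potentials with a variance correction are standard in constructive discrepancy (Levy et al. (2017)). Our contributions are the two-color refinement of Lemma 10 and the lossless potential of Lemma 11.

### 5.2. Open questions

Can Lemma 8 be made efficient for the constraints used here?

Does the bound $O(\mathbb E\|g\|)$ also hold for signed partial sums in a prescribed order? Our proof relies on the freedom to move items.

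Is $\mathbf{st}(B_\infty,B_2;n)$ bounded by an absolute constant? We prove $O(\sqrt{\log2d})$, and Proposition 5 gives only a constant lower bound. A constant is achievable for a single signed sum (Guo et al. (2026)), but not for signed partial sums in a prescribed order (Kintali (2026)).

## Appendix A. Proof of Lemma 8

For a nonempty open symmetric convex set $K\subseteq\mathbb R^N$ and a positive definite diagonal matrix $Q$, define
$$\mathcal E_Q(K)=\inf_{0\ne f\in C_c^\infty(K)}\frac{\int\langle Q\nabla f,\nabla f\rangle}{\int f^2}.$$
By dilation, truncation and mollification, any $H^1$ function vanishing outside $K$ may serve as a test function. Also $\mathcal E_Q(tK)=t^{-2}\mathcal E_Q(K)$. We use three known facts.

**Fact 12** (OpenAI (2026), the proposition "Signs with adaptive shifts", with all shifts zero). *If $K$ is bounded and $\mathcal E_Q(K)\le10^{-4}\operatorname{tr}Q$ for every such $Q$, then $K$ contains a point of $\{\pm1\}^N$.*

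**Fact 13** (Akbas and Sra (2026), Lemma 3.3). *There are absolute constants $\eta_0,L_0>0$ with the following property. If symmetric matrices satisfy $\|\sum_iM_i^2\|_{\rm op}\le\eta_0$, then $\{y:\|\sum_iy_iM_i\|_{\rm op}<1\}$ supports a probability density whose Fisher information matrix is at most $I+L_0(\operatorname{tr}M_iM_j)_{ij}$.*

**Fact 14** $\mathcal E_Q(K\cap K')\le\mathcal E_Q(K)+\mathcal E_Q(K')$.

For bounded sets, $\mathcal E_Q$ is the exponential decay rate of the probability that Brownian motion from $0$, with covariance rate $2Q$, stays in the set (see OpenAI (2026), Section 2). The Gaussian correlation inequality (Royen (2014)) bounds the probability of staying in both sets from below by the product of the two probabilities. This gives Fact 14 for bounded sets. The general case follows by intersecting with growing cubes.

**Signs.** We first find $y\in\{\pm1\}^\Omega$ satisfying the bounds claimed for $\xi$.

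The square root of the density in Fact 13 shows that $\{y:\|\sum_oy_oM_o\|_{\rm op}<\eta_0^{-1/2}\}$ has energy $O(\operatorname{tr}Q)$. The same is true of the cube $(-1,1)^\Omega$.

Regard $K_a$ as a subset of the coordinates on which it depends. It contains the ball of radius $1/2$, because a slab of that half-width has measure less than $1/2$. Hence
$$f(y)=e^{-\|y\|_2^2/4}\big(1-\operatorname{dist}(y,K_a)\big)_+$$
vanishes outside the interior of $3K_a$. After dividing by the Gaussian normalizing constant, $\int f^2\ge1/2$ and $\int(\partial_of)^2\le5/2$. Unconstrained coordinates contribute nothing to the infimum. So the interior of $3K_a$ has energy at most $5\sum_oQ_{oo}$, summed over the coordinates on which it depends.

By Fact 14, the intersection of all these sets has energy $O(\Delta\operatorname{tr}Q)$. Dilating it by $O(\sqrt\Delta)$ and applying Fact 12 gives the signs.

**From signs to choices.** We round one binary digit at a time, following Lovász et al. (1986) and Bansal et al. (2018). Suppose that all entries of $q$ are multiples of $2^{-i}$, with $i\ge1$. Each group has an even number of odd multiples. Pair them within groups, and let $U$ send the basis vector of a pair $(o,o')$ to $(e_o-e_{o'})/2$.

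The matrices $(M_o-M_{o'})/2$ and the sets $U^{-1}K_a$ satisfy the hypotheses of the lemma, with $2\Delta$ in place of $\Delta$. Take signs $y$ for them and replace $q$ by $q+2^{1-i}Uy$. The group sums are unchanged, and all entries become multiples of $2^{1-i}$ in $[0,1]$.

Repeat until $q$ is integral. Since $\sum_{i\ge1}2^{1-i}=2$, the total change satisfies the required bounds. A general $q$ is a limit of dyadic ones. There are finitely many choices $\chi$ and the constraints are closed, so the lemma follows. ∎
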